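\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\Var{\operatorname{Var}}
\newcommand\ind{\mathbf{1}}
\newcommand\bigO{\mathcal{O}}
\newcommand\ts{\theta^{\star}}

\title{Nearly Tight Regret Bounds for Thompson Sampling in\\ Episodic Restless Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless bandit problem, the arms keep changing while the learner is not observing them. We study the episodic problem with $K$ two-state arms, $N$ pulls per round, episodes of length $L$, and $T$ rounds in total. Thompson sampling is known to have Bayesian regret $\bigO(\sqrt{KL^3N^3T\log T})$ against any deterministic competitor. We improve this to $\tilde\bigO(N\sqrt{KLT})$ under the same assumptions and give an example on which the algorithm incurs this regret, up to logarithmic factors. When the competitor is the optimal policy, we prove the smaller bound $\tilde\bigO(\sqrt{KNLT}+KNL)$. A frequentist variant removes the second term, and a matching lower bound shows that the minimax regret is $\tilde\Theta(\min\{NT,\sqrt{KNLT}\})$ whenever $K\ge 2N$.
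\end{abstract}

\section{Introduction}
\textit{Restless bandits} \citep{whittle1988restless} model resource allocation among arms whose states follow Markov chains. Each arm has one transition matrix for the rounds in which it is pulled and another for the rounds in which it is not. In applications such as channel access, a state is seen only when its arm is pulled. A decision then affects the current reward, the future states, and what the learner knows about those states.

Even with known parameters, \textit{optimization} is PSPACE-hard in general \citep{papadimitriou1999complexity}, and one often settles for a myopic or index policy \citep{liu2010indexability}. A useful learning guarantee should therefore allow competitors other than the optimal policy.

The closest work on the \textit{learning} problem is that of \citet{jung2019regret}. They consider $K$ two-state arms, of which $N$ are pulled per round, with a reset every $L$ rounds. For every prior and every deterministic competitor, they bound the Bayesian regret of Thompson sampling by $\bigO(\sqrt{KL^3N^3T\log T})$. To our knowledge, this is still the best bound for their setting. Other results concern non-episodic problems under mixing or similar conditions \citep{ortner2012regret, jung2019nonepisodic, jiang2023online, barak2026learning}, or assume that all states are observed \citep{akbarzadeh2023learning}.

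Progress in general reinforcement learning does not settle the question either. \citet{goo2026minimax} sharpen the analysis of \citet{osband2013more} and show that posterior sampling is minimax optimal to leading order in tabular Markov decision processes (MDPs). Written as such an MDP, however, our problem has exponentially many states. The bounds of \citet{tang2023posterior} for partially observable MDPs are exponential in the horizon unless the observations are revealing. \citet{wang2024model} analyze an optimistic maximum likelihood algorithm in terms of the variance of the return, and their use of the Hellinger distance is the starting point of our proof. Their bound contains the square root of an eluder dimension times a log-covering number. Each of the two grows at least linearly in $K$ here, which loses a factor of $\sqrt K$.

In this work, we determine the polynomial dependence on all four parameters when $K\ge 2N$. The table below omits logarithmic factors and the trivial cap $NT$.
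\begin{center}
\begin{tabular}{llll}
\hline
Algorithm and competitor & Previous bound & New upper bound & Lower bound\\
\hline
\rule{0pt}{2.7ex}Thompson sampling, arbitrary & $\sqrt{KL^3N^3T}$ & $N\sqrt{KLT}$ & $N\sqrt{KLT}$\\
Thompson sampling, optimal & $\sqrt{KL^3N^3T}$ & $\sqrt{KNLT}+KNL$ & $\sqrt{KNLT}$\\
Best algorithm, optimal & $\sqrt{KL^3N^3T}$ & $\sqrt{KNLT}$ & $\sqrt{KNLT}$\\
\hline
\end{tabular}
\end{center}
The lower bound in the first row needs $L\ge2$ and $K\ge3$. The improvement rests on two facts about restless arms. First, an arm can be pulled in $3L$ different situations, but their effective dimension is polylogarithmic, however slowly the arm mixes. Second, the return of an optimal policy has variance at most $2NL^2$, whereas a general policy can have variance of order $N^2L^2$.

\section{Problem setting}
We use the model of \citet{jung2019regret}. There are $m$ episodes of $L$ rounds, and $T=mL$. In each round the learner pulls $N$ of the $K$ arms. Every arm has a state in $\{0,1\}$. A pulled arm reveals its state and pays it as a reward, and the other states stay hidden.

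Arm $k$ has a parameter $\theta_k=(\rho,a_0,a_1,p_0,p_1)\in[0,1]^5$. It starts each episode in state $1$ with probability $\rho$. From state $r$, it moves to state $1$ with probability $a_r$ if it is pulled and $p_r$ otherwise. Given $\theta=(\theta_1,\dots,\theta_K)$, the arms and the episodes use independent randomness.

Each pull has a \textit{cell} $c=(k,r,n)$. Here $k$ is the arm, $r$ is its last observed state in the episode, and $n\in\{0,\dots,L-1\}$ is the number of passive rounds since that observation. For the first pull of an arm, we put $r=\bot$ and count $n$ from the start of the episode. Given everything observed before it, the pull pays $1$ with probability
\begin{equation}
\label{eq:omega}
\omega^\theta(k,r,n)=F^{n}(a_r),\qquad F(x)=(1-x)p_0+xp_1,\qquad a_\bot=\rho,
\end{equation}
where $F^n$ is the $n$-th iterate of $F$.

\subsection{Bayesian regret and competitor policy}
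\begin{definition}
A deterministic policy chooses the arms of each round as a function of the earlier rounds of the episode. A policy mapping $\mu$ is a measurable map from parameters to deterministic policies.
\end{definition}

List the pulls of an episode by round and, within a round, by arm. Write $Y_1,\dots,Y_{NL}$ for their rewards and $G=\sum_jY_j$ for the \textit{return}. Under a deterministic policy $\pi$, the cell $c_j$ of pull $j$ is a function of $Y_{<j}$. Hence any function $\omega$ from cells to $[0,1]$, which we call a \textit{table}, defines a law of the episode by $\prob(Y_j=1\mid Y_{<j})=\omega(c_j)$. The same rule defines the continuation of any prefix, including one of probability zero. We put $V^\omega_\pi=\E_{\omega,\pi}G$ and write $\theta$ in place of $\omega^\theta$ in such expressions.

Let $\ts$ be the true parameter and $G_l$ the learner's return in episode $l$. The regret against $\mu$ and the Bayesian regret under a prior $Q$ are
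\[
R(T;\ts)=mV^{\ts}_{\mu(\ts)}-\E_{\ts}\sum_{l=1}^mG_l,\qquad BR(T)=\E_{\ts\sim Q}R(T;\ts).
\]
The prior is known and may correlate the arms in any way. Our bounds involve the average variance of the competitor's return and two logarithmic factors,
\[
\bar\sigma^2=\E_{\theta\sim Q}\Var_{\theta,\mu(\theta)}(G),\qquad \iota=\log(2KT),\qquad \Lambda=\iota^4\log(2L).
\]
All constants hidden by $\bigO(\cdot)$ are universal.

\section{Algorithm}
\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input} prior $Q$, episode length $L$, policy mapping $\mu$
\FOR{episodes $l=1,\dots,m$}
\STATE Sample $\theta_l$ from the posterior given the first $l-1$ episodes
\STATE Run $\pi_l=\mu(\theta_l)$ for $L$ rounds and record the rewards
\ENDFOR
\end{algorithmic}
\caption{Thompson sampling in restless bandits}
\label{alg:ts}
\end{algorithm}

Algorithm \ref{alg:ts} is the algorithm of \citet{jung2019regret}, with no modification. The confidence sets and weights introduced later appear only in its analysis.

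\section{Regret bound}
We first reduce the regret to the error of the sampled model, then bound that error through the variance of the return, and finally study this variance. The first step is due to \citet{russo2014learning} and \citet{osband2013more}; see also \citet[Lemmas 2 and 3]{jung2019regret}.

\begin{lemma}{\bf(Regret decomposition)}
\label{lemma:decomp}
If a bounded function $f$ is determined by the observations before episode $l$, then $\E f(\theta_l)=\E f(\ts)$. In particular,
$BR(T)=\sum_{l=1}^m\E[V^{\theta_l}_{\pi_l}-V^{\ts}_{\pi_l}]$.
\end{lemma}
\begin{proof}
Given those observations, $\theta_l$ and $\ts$ have the same law. For the second claim, take $f(\theta)=V^\theta_{\mu(\theta)}$.
\end{proof}

For distributions on a finite set, let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $h(u,v)$ denote this quantity for Bernoulli distributions with means $u$ and $v$. If $f$ takes values in an interval of length $b$, then
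\begin{equation}
\label{eq:mean}
|\E_Pf-\E_{P'}f|\le 2\sqrt{\Var_P(f)}\,H(P,P')+bH^2(P,P').
\end{equation}
To see this, sum $f-\E_Pf$ against $P-P'=2\sqrt P(\sqrt P-\sqrt{P'})-(\sqrt P-\sqrt{P'})^2$ and apply the Cauchy--Schwarz inequality. This is a form of the mean-to-variance inequality used by \citet{wang2024model}. We apply it to a whole episode, together with a truncated version of the known subadditivity of $H^2$ \citep{jayram2009hellinger, foster2021statistical}.

\begin{lemma}{\bf(Per-episode bound)}
\label{lemma:episode}
Fix tables $\omega,\omega'$ and a deterministic policy $\pi$. Let $h_j=h(\omega(c_j),\omega'(c_j))$ and $x=\E_{\omega',\pi}[1\wedge\sum_jh_j]$. Then
\[
V^\omega_\pi-V^{\omega'}_\pi\le 6\sqrt{\Var_{\omega,\pi}(G)\,x}+9NLx.
\]
\end{lemma}
\begin{proof}
Call pull $j$ \textit{early} if $h_1+\dots+h_j\le1$, an event determined by $Y_{<j}$. Let $Z\le1$ be the sum of $h_j$ over the early pulls. Let $P$ be the law under $\omega$, and let $P^\circ$ be the law that uses $\omega'$ for the early pulls and $\omega$ for the others. Coupling $P^\circ$ with the law under $\omega'$ along the early pulls gives
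\[
\E_{P^\circ}Z\le x,\qquad |\E_{P^\circ}G-V^{\omega'}_\pi|\le NLx.
\]
Put $B=\prod_{j\text{ early}}(1-h_j/2)\ge1-Z/2$. At an early pull, the geometric mean of the conditional laws under $P$ and $P^\circ$ has total mass $1-h_j/2$. At any other pull it has mass $1$. Hence $\sqrt{PP^\circ}/B$ is a probability distribution. With $H=H(P,P^\circ)$, we get
\[
\frac{H^2}2=\sum\sqrt{PP^\circ}\Big(\frac1B-1\Big)\le\sum\sqrt{PP^\circ}\,Z\le\E_{P^\circ}Z+H\sqrt{\E_{P^\circ}Z^2}\le x+H\sqrt x.
\]
So $H^2\le(1+\sqrt3)^2x\le8x$. Now apply \eqref{eq:mean} to $P$, $P^\circ$, and $f=G$.
\end{proof}

To bound the variance of an optimal policy, we split the pulls of each arm into \textit{runs}. Fix a table $\omega$. For a cell $(k,r,n)$ with $r\ne\bot$, the \textit{default outcome} is $r$ if $\omega(k,1,n)\ge\omega(k,0,n)$, and $1-r$ otherwise. A pull that has the default outcome continues the current run of its arm. Every other pull, including the arm's first, opens a new run. Let $D_j\le L$ be the number of pulls from $j$ onward, counting $j$, in the run that contains $j$.

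The next lemma shows that changing one observation need not cost more than the rest of its run. The idea of letting a real arm follow a simulated one until they agree also appears in \citet{hong2023restless}, for planning with observed states.

\begin{lemma}{\bf(Imitation)}
\label{lemma:imitation}
Fix $\omega$, a deterministic policy $\pi$, a prefix $w\in\{0,1\}^{j-1}$, and a bit $y$. There is a randomized way to play on from $(w,1-y)$ whose return $G'$ can be coupled with the continuation of $\pi$ from $(w,y)$ so that $G'\ge G-D_j$. Here $G$ and $D_j$ refer to the latter trajectory.
\end{lemma}
\begin{proof}
Let $k$ be the arm of pull $j$. Follow $\pi$ on a virtual history that starts with $(w,y)$. The arms of the current round do not depend on $Y_j$, so this is feasible. Copy the rewards of the other arms into the virtual history. Do the same for arm $k$ once its real and virtual rewards have agreed at some pull after $j$.

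Until then, a pull of arm $k$ has virtual cell $(k,r,n)$ and real cell $(k,1-r,n)$. After seeing the real reward, draw the virtual one from its conditional law in the monotone coupling of the two Bernoulli distributions. The virtual history then has the required law. If the two rewards disagree, the virtual one equals $1$ exactly when $\omega(k,r,n)>\omega(k,1-r,n)$, so it is the default outcome. All disagreements therefore lie in the virtual run containing $j$, and there are at most $D_j$ of them.
\end{proof}

\begin{lemma}{\bf(Run lengths)}
\label{lemma:runs}
Fix $\omega$ and $\pi$, which determine the runs, and let $(Y_1,\dots,Y_{NL})$ have an arbitrary law. Put $u_j=\prob(Y_j=1\mid Y_{<j})$ and $g_j(y)=\E[D_j\mid Y_{<j},Y_j=y]$. Then
\[
\E\sum_ju_j(1-u_j)\big(g_j(0)^2+g_j(1)^2\big)\le2NL^2,
\]
where the terms with $u_j\in\{0,1\}$ are zero.
\end{lemma}
\begin{proof}
Let $Z_{k,i}$ be the length of the $i$-th run of arm $k$, or $0$ if there is no such run. These lengths are at most $L$ and add up to $NL$, so $\sum_{k,i}Z_{k,i}^2\le NL^2$. Given $Y_{<j}$, each outcome $y$ either opens a run or continues one.

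If $y$ opens a run, Jensen's inequality gives
\[
u_j(1-u_j)g_j(y)^2\le\E[\ind\{Y_j=y\}D_j^2\mid Y_{<j}].
\]
On the event $Y_j=y$, the variable $D_j$ is the full length of the new run. These terms thus contribute at most $\E\sum_{k,i}Z_{k,i}^2$.

If $y$ continues run $(k,i)$, then $Z_{k,i}=z+\ind\{Y_j=y\}D_j$, where $z$ is determined by $Y_{<j}$. So $u_j(1-u_j)g_j(y)^2$ is the conditional variance of the $j$-th increment of the martingale $\E[Z_{k,i}\mid Y_{\le j}]$. These terms contribute at most $\sum_{k,i}\Var(Z_{k,i})\le\E\sum_{k,i}Z_{k,i}^2$.
\end{proof}

\begin{lemma}{\bf(Variance of an optimal policy)}
\label{lemma:variance}
If a deterministic policy $\pi$ maximizes $V^\theta_\pi$, then $\Var_{\theta,\pi}(G)\le2NL^2$.
\end{lemma}
\begin{proof}
Let $\Delta_j=\E[G\mid Y_{<j},Y_j=1]-\E[G\mid Y_{<j},Y_j=0]$. Martingale increments are orthogonal, so $\Var(G)=\E\sum_ju_j(1-u_j)\Delta_j^2$. An optimal policy cannot be improved after a prefix of positive probability, even by randomization. Lemma \ref{lemma:imitation} therefore gives $|\Delta_j|\le\max_yg_j(y)$ almost surely on the event $0<u_j<1$. Lemma \ref{lemma:runs} finishes the proof.
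\end{proof}

We can now state the main theorem, whose full proof is in Appendix \ref{app:main}.

\begin{theorem}{\bf(Bayesian regret bound of Thompson sampling)}
\label{thm:main}
For every prior and every policy mapping, Algorithm \ref{alg:ts} satisfies
\begin{equation}
\label{eq:main1}
BR(T)=\bigO\big(\bar\sigma\sqrt{Km\Lambda}+KNL\Lambda\big)
\end{equation}
and
\begin{equation}
\label{eq:main2}
BR(T)=\bigO\Big(N\sqrt{KLT\min\{\Lambda,\,NL^2\}}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The first term of the minimum improves Theorem 5 of \citet{jung2019regret} by a factor of $L\sqrt N$, up to logarithms. In particular, the dependence $N^{3/2}$, which they suggested might be tight, can be lowered. The second term gives their bound without $\sqrt{\log T}$, so the order of \eqref{eq:main2} is smaller even when $N$ and $L$ are constant.
\end{remark}

\begin{proof}[Proof Sketch]
By Lemmas \ref{lemma:decomp} and \ref{lemma:episode}, bound \eqref{eq:main1} follows if the truncated Hellinger errors of all episodes add up to $\bigO(K\Lambda)$. We treat each arm separately. An arm has five parameters, so its sampled and true tables are within total squared Hellinger distance $\bigO(\iota)$ on its past pulls. We then show that the square roots of all its possible tables lie close to one linear space of polylogarithmic dimension. A determinant argument in this space turns accuracy on past pulls into accuracy on new ones, at a total cost of $\bigO(\Lambda)$ per arm. The bound without logarithms has a separate proof.
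\end{proof}

\begin{corollary}{\bf(Regret against the optimal policy)}
\label{cor:optimal}
If $\mu(\theta)$ is optimal for every $\theta$, then Algorithm \ref{alg:ts} satisfies
\[
BR(T)=\bigO\big(\sqrt{KNLT\Lambda}+KNL\Lambda\big).
\]
The same holds for the best fixed action competitor.
\end{corollary}
\begin{proof}
Insert Lemma \ref{lemma:variance} into \eqref{eq:main1}. For a fixed action, $G$ is a sum of $N$ independent variables in $[0,L]$, so $\bar\sigma^2\le NL^2/4$.
\end{proof}

The second term is dominated by the first once $m\ge KN\Lambda$. With a different algorithm, we can remove it and also dispense with the prior. The algorithm and the proof are in Appendix \ref{app:freq}.

\begin{theorem}{\bf(Frequentist regret bound)}
\label{thm:freq}
There is an algorithm, given only $K,N,L$, and $T$, whose regret against the optimal policy satisfies $R(T;\ts)=\bigO(\sqrt{KNLT\Lambda})$ for every $\ts$.
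\end{theorem}

\section{Lower bounds}
We show that neither rate can be improved by more than logarithmic factors. Both examples make the return depend on the first round alone. The rest is the change of measure argument of \citet{auer2002nonstochastic}.

\begin{theorem}{\bf(Lower bounds)}
\label{thm:lower}
Let $K\ge2N$.
\begin{enumerate}
\item[(a)] There is a product prior under which every algorithm has $BR(T)\ge\frac1{400}\min\{NT,\sqrt{KNLT}\}$ against the optimal policy.
\item[(b)] If $K\ge3$ and $L\ge2$, there are a prior and a policy mapping for which Algorithm \ref{alg:ts} has $BR(T)\ge\frac1{100}\min\{NT,N\sqrt{KLT}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T_k$ count the episodes in which arm $k$ is pulled in the first round. For $\epsilon\le1/4$, the Bernoulli relative entropy satisfies $\mathrm{kl}(\frac12,\frac12+\epsilon)=-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$.

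(a) Give every arm $a_1=1$ and $a_0=p_0=p_1=0$. An arm then keeps its state while it is pulled, and it stays at $0$ after any passive round. Let $\rho_k=\frac12+\epsilon B_k$, where the $B_k$ are independent Bernoulli variables with mean $p=N/K\le\frac12$, and let $\epsilon=\frac1{20}(1\wedge\sqrt{K/(Nm)})$.

With $B=\sum_kB_k$, the optimal value is $L(N/2+\epsilon(N\wedge B))$. Moreover,
\[
\E[N\wedge B]\ge N\,\E[1-(1-1/N)^B]=N\big(1-(1-1/K)^K\big)\ge(1-1/e)N.
\]
Put $t_{k,b}=\E[T_k\mid B_k=b]$. The learner's expected total reward is at most $L(Nm/2+\epsilon p\sum_kt_{k,1})$. The only rewards whose conditional law depends on $B_k$ are the first-round rewards of arm $k$. The chain rule and Pinsker's inequality thus give $t_{k,1}-t_{k,0}\le m\epsilon\sqrt{2t_{k,0}}$. Since $\sum_k(pt_{k,1}+(1-p)t_{k,0})=Nm$, the Cauchy--Schwarz inequality yields
\[
p\sum_kt_{k,1}=pNm+p(1-p)\sum_k(t_{k,1}-t_{k,0})\le Nm\Big(\frac12+\epsilon\sqrt{\frac{2Nm}K}\Big).
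\]
Hence $BR(T)\ge\epsilon NT(\frac12-\frac1e-\frac{\sqrt2}{20})\ge\epsilon NT/20$.

(b) Take $N$ \textit{good} arms that always pay $1$, and $q=K-N\ge\max\{N,2\}$ \textit{test} arms that pay $0$ after the first round. A uniformly random test arm $k(\theta)$ has $\rho=\frac12+\epsilon$, where $\epsilon=\frac18(1\wedge\sqrt{q/m})$. The other test arms have $\rho=\frac12$.

In the first round, $\mu(\theta)$ pulls $k(\theta)$ and $N-1$ fixed good arms. In all later rounds, it pulls the good arms if the test arm paid $1$, and $N$ fixed test arms otherwise. An episode with $k(\theta_l)\ne k(\ts)$ has regret $\epsilon(1+N(L-1))\ge\epsilon NL/2$, and the other episodes have none.

Let $\E_k$ refer to the instance with $k(\ts)=k$. Let $\E_0$ refer to the same algorithm run on the instance where all test arms have $\rho=\frac12$. As in (a), $\E_kT_k\le\E_0T_k+m\epsilon\sqrt{2\E_0T_k}$. Averaging over the test arms gives
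\[
\frac1q\sum_k\E_kT_k\le\frac mq+m\epsilon\sqrt{\frac{2m}q}\le\frac{3m}4.
\]
So $BR(T)\ge\epsilon NT/8$, and the claim follows from $q\ge K/2$.
\end{proof}

The competitor in (b) is artificial, since it stakes the whole episode on one observation. It shows that a guarantee for Algorithm \ref{alg:ts} that covers all policy mappings must pay the extra factor of $\sqrt N$.

\section{Discussion and future directions}
For $K\ge\max\{2N,3\}$ and $L\ge2$, the worst-case Bayesian regret of Thompson sampling over priors and policy mappings is $\tilde\Theta(\min\{NT,N\sqrt{KLT}\})$. Against the optimal policy, the minimax regret is $\tilde\Theta(\min\{NT,\sqrt{KNLT}\})$, and Thompson sampling attains it in the Bayesian sense after $KN\Lambda$ episodes. We have not optimized the logarithmic factors. Two further questions remain open.
\begin{enumerate}
\item We do not know whether the term $KNL\Lambda$ in Corollary \ref{cor:optimal} is needed for Algorithm \ref{alg:ts} itself.
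\item By \eqref{eq:main1}, every competitor with variance $\bigO(NL^2)$ obeys the bound of Corollary \ref{cor:optimal}. It would be useful to know when the myopic and Whittle index policies have this property.
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
We need three technical lemmas. The first uses the classical method of piecewise polynomial approximation on a geometric mesh. What needs checking is that it applies to the square roots of the tables, even when their entries are close to $0$ or $1$.

\begin{lemma}{\bf(Effective dimension of an arm)}
\label{lemma:dimension}
There is a linear space $W$ of functions on the $3L$ cells of an arm, of dimension $d=\bigO(\iota^2\log(2L))$, such that for every $\theta$, both $\sqrt{\omega^\theta}$ and $\sqrt{1-\omega^\theta}$ are within uniform distance $1/(2T)$ of $W$.
\end{lemma}
\begin{proof}
Fix $r$ and a parity $b\in\{0,1\}$, and write $n=2i+b$. The map $F^2$ in \eqref{eq:omega} is affine with slope $\lambda=(p_1-p_0)^2\in[0,1]$, and it has a fixed point in $[0,1]$. As functions of $i$, both $\omega^\theta$ and $1-\omega^\theta$ therefore have the form
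\[
u(i)=x\lambda^i+v(1-\lambda^i),\qquad x,v\in[0,1].
\]
Let $J=\lceil\log_2(8T)\rceil$ and $\tau=1+1/(4J)$. Split the range of $i$ into $\{0\}$ and blocks $[a,\tau a)$ with $a=1,\tau,\tau^2,\dots$. At most $2+5J\log L$ blocks are needed. Let $W$ consist of the functions that are polynomials in $i$ of degree less than $J$ on each block, separately for each of the six pairs $(r,b)$. This space has the stated dimension.

The approximation is exact on the block $\{0\}$, and also when $\lambda=1$ or $x=v=0$. Otherwise, write $\lambda=e^{-\alpha}$ with $\alpha\in(0,\infty]$ and consider a block $[a,\tau a)$. If $\alpha a\ge2J$, then $|u(i)-v|\le e^{-2J}$ on the block, so $|\sqrt{u(i)}-\sqrt v|\le e^{-J}\le1/(2T)$.

If $\alpha a<2J$, extend $u$ to the complex disc $|z-a|\le a/(2J)$. On this disc, $\operatorname{Re}z>0$ and $|\alpha\operatorname{Im}z|<1$. Hence $e^{-\alpha z}$ and $1-e^{-\alpha z}$ both have positive real part, and so does $u(z)$. Also $|u(z)|\le2$. The principal square root of $u$ is thus holomorphic in a neighborhood of the disc and bounded by $2$ on it. The block lies within half the radius from the center. By Cauchy's estimate, the Taylor polynomial of degree $J-1$ has error at most $2\sum_{t\ge J}2^{-t}\le1/(2T)$ on the block.
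\end{proof}

The second lemma applies the elliptical potential argument \citep{abbasi2011improved} in $W$.

\begin{lemma}{\bf(Weights)}
\label{lemma:weights}
Let $c_1,\dots,c_n$ be cells of one arm, with $n\le T$. There are weights $s_j\ge0$, each depending only on $c_1,\dots,c_j$, such that $\sum_js_j\le S:=1+d\log(1+LT)$. Moreover, for all $\theta,\theta'$, the numbers $h_j=h(\omega^\theta(c_j),\omega^{\theta'}(c_j))$ satisfy
\[
h_j\le s_j\Big(56+4\sum_{i\le j}h_i\Big).
\]
\end{lemma}
\begin{proof}
Take a basis of $W$ that is orthonormal for the counting measure on the cells. Let $\phi(c)\in\mathbb R^d$ list its values at $c$, so that $\|\phi(c)\|\le1$. Put
\[
A_j=\frac IL+\sum_{i\le j}\phi(c_i)\phi(c_i)^\top,\qquad z_j=\phi(c_j)^\top A_j^{-1}\phi(c_j),\qquad s_j=z_j+\frac1T.
\]
Since $\det A_{j-1}=(1-z_j)\det A_j$, we have $\sum_jz_j\le\log(\det A_n/\det A_0)\le d\log(1+LT)$.

Let $g=\sqrt{\omega^\theta}-\sqrt{\omega^{\theta'}}$. Lemma \ref{lemma:dimension} gives a vector $a$ with $|g(c)-a^\top\phi(c)|\le1/T$ for every cell $c$ of the arm. Then $\|a\|^2=\sum_c(a^\top\phi(c))^2\le12L$, and so $a^\top A_ja\le14+2\sum_{i\le j}g(c_i)^2$. By the Cauchy--Schwarz inequality,
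\[
g(c_j)^2\le2z_j\,a^\top A_ja+\frac2{T^2}\le s_j\Big(28+4\sum_{i\le j}g(c_i)^2\Big).
\]
Adding the same inequality for $\sqrt{1-\omega^\theta}-\sqrt{1-\omega^{\theta'}}$ proves the claim.
\end{proof}

The third lemma is the standard maximum likelihood confidence bound \citep{geer2000empirical, liu2022when}, applied to one arm at a time. Let $\ell_{l,k}(\vartheta)$ be the log-likelihood of the rewards of arm $k$ before episode $l$, computed from \eqref{eq:omega} with the arm parameter $\vartheta$. Put $A=KNT(T^3+1)^5$ and $\gamma=2\log A+4=\bigO(\iota)$, and define
\[
\Theta_l=\Big\{\theta\in[0,1]^{5K}:\ \ell_{l,k}(\theta_k)\ge\max_{\vartheta\in[0,1]^5}\ell_{l,k}(\vartheta)-\gamma\text{ for all }k\Big\}.
\]
Let $\mathcal E_l$ be the event that $\ts\in\Theta_l$ and that, for all $\theta\in\Theta_l$ and all $k$, the sum of $h(\omega^\theta(c),\omega^{\ts}(c))$ over the pulls of arm $k$ before episode $l$ is at most $2\gamma$.

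\begin{lemma}{\bf(Confidence sets)}
\label{lemma:confidence}
For every algorithm and every $\ts$, the event $\mathcal E_l$ has probability at least $1-1/(NT)$.
\end{lemma}
\begin{proof}
Fix an arm $k$. Write $P_\vartheta(y|c)$ for the law of its reward in cell $c$ under $\vartheta$, and $P_\star$ for the true law. Round $\vartheta$ to a nearest point $\bar\vartheta$ of the grid $\{0,T^{-3},\dots,1\}^5$. Since $F$ is $1$-Lipschitz, this changes each entry of the table by at most $LT^{-3}\le T^{-2}$. Thus $\bar P=P_{\bar\vartheta}+T^{-2}$ satisfies $P_\vartheta\le\bar P\le P_\vartheta+2T^{-2}$, and
\[
b(c):=\sum_y\sqrt{\bar P(y|c)P_\star(y|c)}\le1-\frac{h_\vartheta(c)}2+\frac2T,
\]
where $h_\vartheta(c)=H^2(P_\vartheta(\cdot|c),P_\star(\cdot|c))$.

For each grid point, the product of $b(c)^{-1}\sqrt{\bar P(Y|c)/P_\star(Y|c)}$ over the successive pulls of arm $k$ is a nonnegative martingale with mean $1$. By Ville's inequality and a union bound over arms and grid points, all these martingales stay below $A$ with probability at least $1-1/(NT)$. An arm is pulled at most $T$ times. Taking logarithms therefore gives, for all $k$ and $\vartheta$,
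\[
\ell_{l,k}(\vartheta)-\ell_{l,k}(\ts_k)+\sum h_\vartheta(c)\le\gamma,
\]
where the sum is over the pulls of arm $k$ before episode $l$. Dropping the sum shows that $\ts\in\Theta_l$. For $\vartheta=\theta_k$ with $\theta\in\Theta_l$, the difference of log-likelihoods is at least $-\gamma$, so the sum is at most $2\gamma$.
\end{proof}

Assign weights to the pulls of each arm, across all episodes, by Lemma \ref{lemma:weights}. For a set $I$ of pulls in episode $l$, let $s(I)$ be its total weight, and let $h(I)$ be the sum of $h(\omega^{\theta_l}(c),\omega^{\ts}(c))$ over it. Let $I_l$ be the set of all pulls in episode $l$, so that $\sum_ls(I_l)\le KS$.

Suppose that $\mathcal E_l$ holds and $\theta_l\in\Theta_l$. If $I$ is an initial segment of the pulls of one arm in episode $l$, Lemma \ref{lemma:weights} gives $h(I)\le s(I)(56+8\gamma+4h(I))$. With $\kappa=112+16\gamma$, it follows that
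\begin{equation}
\label{eq:segment}
s(I)\le\tfrac18\quad\Longrightarrow\quad h(I)\le\kappa s(I).
\end{equation}
Note that $\kappa S=\bigO(\Lambda)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{The variance bound.} Since $\kappa\ge8$, \eqref{eq:segment} gives $1\wedge h(I)\le\kappa s(I)$ whatever the value of $s(I)$. Summing over the arms, we get $1\wedge h(I_l)\le\kappa s(I_l)$ on the event $\mathcal E_l\cap\{\theta_l\in\Theta_l\}$. By Lemmas \ref{lemma:decomp} and \ref{lemma:confidence}, this event fails with probability at most $2/(NT)$. Hence $x_l=\E[1\wedge h(I_l)\mid\ts,\theta_l]$ satisfies
\[
\sum_{l=1}^m\E x_l\le2+\kappa KS=\bigO(K\Lambda).
\]
Lemma \ref{lemma:decomp} also gives $\E\Var_{\theta_l,\pi_l}(G)=\bar\sigma^2$. By Lemma \ref{lemma:episode} and the Cauchy--Schwarz inequality,
\[
BR(T)\le6\sqrt{m\bar\sigma^2\sum\nolimits_l\E x_l}+9NL\sum\nolimits_l\E x_l,
\]
which is \eqref{eq:main1}.

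If $m\ge K\Lambda$, then \eqref{eq:main1} and $\bar\sigma\le NL$ give $BR(T)=\bigO(NL\sqrt{Km\Lambda})$. If $m<K\Lambda$, the trivial bound $NLm$ gives the same. This proves \eqref{eq:main2} with the first term of the minimum.

\medskip
\textit{The bound without logarithms.} As in \citet{bubeck2013prior}, we use narrow confidence intervals and pay for the expected amount by which they fail. Let $M=3KL$ be the number of cells and $n_0=NT/M$. We must show that $BR(T)=\bigO(NLM\sqrt{n_0})$. Since $M\sqrt{n_0}=NT/\sqrt{n_0}$, this is trivial unless $\sqrt{n_0}\ge L$, which we now assume. Coupling two episodes until their first disagreement shows that, for any tables,
\begin{equation}
\label{eq:coupling}
|V^\omega_\pi-V^{\omega'}_\pi|\le NL\,\E_{\omega,\pi}\sum_j|\omega(c_j)-\omega'(c_j)|.
\end{equation}

Given $\ts$, we may generate the successive rewards in each cell $c$ from its own i.i.d.\ Bernoulli sequence. Let $\hat\omega_n(c)$ be the mean of the first $n$ terms. For $i\ge0$, put
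\[
y_i=\frac{2^i}{n_0},\qquad w_i=\frac{1\vee y_i^{-3/4}}{\sqrt{n_0}},\qquad e_{c,i}=\max_{2^i\le n<2^{i+1}}\big(|\hat\omega_n(c)-\omega^{\ts}(c)|-w_i\big)_+.
\]
By Doob's inequality, the largest deviation $|\hat\omega_n(c)-\omega^{\ts}(c)|$ over this range of $n$ has fourth moment $\bigO(4^{-i})$. As $(z-w)_+\le z^4/w^3$, we get $\E[e_{c,i}\mid\ts]=\bigO(n_0^{-1/2}(y_i^{1/4}\wedge y_i^{-2}))$. Summing geometric series gives
\begin{equation}
\label{eq:excess}
\sum_i\E[e_{c,i}\mid\ts]=\bigO(1/\sqrt{n_0}),\qquad\sum_i2^i\,\E[e_{c,i}\mid\ts]=\bigO(\sqrt{n_0}).
\end{equation}

For episode $l$ and any $\theta$, define a clipped table $\bar\omega^\theta$ as follows. If cell $c$ has been visited $n\in[2^i,2^{i+1})$ times before the episode, project $\omega^\theta(c)$ onto the interval $\hat\omega_n(c)\pm w_i$. Leave unvisited cells unchanged. We split each term of Lemma \ref{lemma:decomp} as
\[
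V^{\theta_l}_{\pi_l}-V^{\ts}_{\pi_l}=\big(V^{\theta_l}_{\pi_l}-V^{\bar\omega^{\theta_l}}_{\pi_l}\big)+\big(V^{\bar\omega^{\theta_l}}_{\pi_l}-V^{\ts}_{\pi_l}\big).
\]

In the expectation of the first bracket, Lemma \ref{lemma:decomp} lets us replace $(\theta_l,\pi_l)$ by $(\ts,\mu(\ts))$. Let $q(c)$ be the expected number of visits to $c$ in one episode under $\ts$ and $\mu(\ts)$. These numbers depend on $\ts$ alone and add up to $NL$. By \eqref{eq:coupling} and \eqref{eq:excess}, the expectation is at most
\[
NL\,\E\sum_cq(c)\sum_ie_{c,i}=\bigO(N^2L^2/\sqrt{n_0}).
\]
Its sum over the episodes is $\bigO(NLM\sqrt{n_0})$.

By \eqref{eq:coupling}, the second brackets contribute at most $NL$ times the expected sum of $|\bar\omega^{\theta_l}(c)-\omega^{\ts}(c)|$ over the learner's actual pulls. Classify a pull by the number $n$ of visits to its cell before its episode. At most $2LM\le2M\sqrt{n_0}$ pulls have $n<L$, and each contributes at most $1$. For each $c$ and $i$, at most $3\cdot2^i$ pulls have both $n\ge L$ and $n\in[2^i,2^{i+1})$. Indeed, there are at most $2^i+L$ such pulls, and there are none unless $L<2^{i+1}$. Each of them contributes at most $2w_i+e_{c,i}$. The terms $e_{c,i}$ add up to $\bigO(M\sqrt{n_0})$ in expectation by \eqref{eq:excess}. The terms $w_i$ add up to at most
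\[
\frac{NT}{\sqrt{n_0}}+3M\sqrt{n_0}\sum_{i:\,y_i\le1}y_i^{1/4}=\bigO(M\sqrt{n_0}).
\]
Thus $BR(T)=\bigO(NLM\sqrt{n_0})=\bigO(\sqrt{KL^3N^3T})$, which is \eqref{eq:main2} with the second term of the minimum.
\end{proof}

\section{Proof of Theorem \ref{thm:freq}}
\label{app:freq}
If $K\Lambda>Nm$, the trivial bound $NT$ suffices. Otherwise, let $\eta=L^{-1}\sqrt{K\Lambda/(Nm)}\le1/L$. Write $V^\theta_\star=\max_\pi V^\theta_\pi$. In episode $l$, the algorithm takes the following steps. We make no claim about its running time.
\begin{enumerate}
\item Choose $\theta_l$ to maximize $V^\theta_\star$ over the compact set $\Theta_l$.
\item Choose $\pi_l$ to minimize the risk-sensitive criterion $\E_{\theta_l,\pi}e^{-\eta G}$ \citep{howard1972risk}. Use backward induction, so that $\pi_l$ is optimal after every history.
\item Run $\pi_l$ with one change. Arm $k$ becomes \textit{simulated} as soon as the weights of its pulls in this episode, including the current pull, add up to more than $1/8$. For the rest of the episode, the arm is still pulled whenever $\pi_l$ asks for it. The bit reported to $\pi_l$, however, is drawn from $\omega^{\theta_l}$ at the cell determined by the reported history.
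\end{enumerate}
The weights and the likelihoods are always computed from the real observations.

\begin{lemma}{\bf(Risk-sensitive planning)}
\label{lemma:risk}
Fix $\theta$ and $\eta\in(0,1/L]$, and choose $\pi$ as in step 2. For a prefix $w$, let $U(w)=-\eta^{-1}\log\E_{\theta,\pi}[e^{-\eta G}\mid w]$.
\begin{enumerate}
\item[(a)] We have $U(\emptyset)\ge V^\theta_\star-8\eta NL^2$.
\item[(b)] If the pull after $w$ has mean $u$ under $\theta$, then for every $v\in[0,1]$,
\[
U(w)\le(1-v)U(w,0)+vU(w,1)+5h(u,v)/\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the law under $\theta$ and $\pi$, and let $\tilde P\propto e^{-\eta G}P$. Continuations of prefixes are tilted in the same way. For $w$ of length $j-1$, Lemma \ref{lemma:imitation} and the optimality of $\pi$ give
\[
e^{-\eta U(w,1-y)}\le\E[e^{-\eta G+\eta D_j}\mid w,y]=e^{-\eta U(w,y)}\,\tilde\E[e^{\eta D_j}\mid w,y].
\]
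Put $\Delta=U(w,1)-U(w,0)$. Since $D_j\le L$ and $e^z\le1+2z$ on $[0,1]$,
\begin{equation}
\label{eq:delta}
|\Delta|\le L\wedge2\max_y\tilde\E[D_j\mid w,y].
\end{equation}
Below we use that $1+z+z^2/3\le e^z\le1+z+z^2$ for $|z|\le1$.

(a) Let $u$ and $\tilde u$ be the means of $Y_j$ given $w$ under $P$ and $\tilde P$. The first of these conditional laws is the second one tilted by $e^{\eta\Delta Y_j}$. Hence
\[
\mathrm{kl}(\tilde u,u)=\log\tilde\E[e^{\eta\Delta(Y_j-\tilde u)}\mid w]\le\eta^2\Delta^2\tilde u(1-\tilde u).
\]
The chain rule, \eqref{eq:delta}, and Lemma \ref{lemma:runs} applied to $\tilde P$ give $\mathrm{KL}(\tilde P\|P)\le8\eta^2NL^2$.

Now let $\eta$ vary in $(0,1/L]$. The value $U(\emptyset)$ is the maximum of $-\eta^{-1}\log\E_{\theta,\pi'}e^{-\eta G}$ over the finitely many deterministic policies $\pi'$. Each of these functions extends smoothly to $\eta=0$ with value $V^\theta_{\pi'}$. So $U(\emptyset)$ is Lipschitz in $\eta$ and tends to $V^\theta_\star$ as $\eta\to0$. At almost every $\eta$, its derivative equals that of the function indexed by the maximizer $\pi$, which is
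\[
\eta^{-2}\big(\log\E e^{-\eta G}+\eta\tilde\E G\big)=-\eta^{-2}\,\mathrm{KL}(\tilde P\|P)\ge-8NL^2.
\]
Integrating proves (a).

(b) By the definition of $U$ and the inequality $\log(1+z)\ge3z/4$ on $[0,1/3]$,
\begin{align*}
U(w)&=(1-u)U(w,0)+uU(w,1)-\eta^{-1}\log\E[e^{-\eta\Delta(Y_j-u)}\mid w]\\
&\le(1-u)U(w,0)+uU(w,1)-\eta\Delta^2u(1-u)/4.
\end{align*}
By \eqref{eq:mean} and \eqref{eq:delta}, replacing $u$ by $v$ in the first two terms changes their sum by at most
\[
2|\Delta|\sqrt{u(1-u)h(u,v)}+Lh(u,v)\le\eta\Delta^2u(1-u)/4+5h(u,v)/\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freq}]
Condition on the episodes before $l$, and suppose that $\mathcal E_l$ holds. Then $V^{\ts}_\star\le V^{\theta_l}_\star$. Let $G^\circ_l$ be the sum of the bits reported to $\pi_l$, and let $I^\circ_l$ be the set of pulls that are not simulated. Whether a pull is simulated is decided before its reward is seen. The reported bit has conditional mean $\omega^{\ts}(c)$ on $I_l^\circ$, and it follows $\omega^{\theta_l}$ on the other pulls. Applying Lemma \ref{lemma:risk}(a), and then (b) along the reported bits, we obtain
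\[
V^{\theta_l}_\star-8\eta NL^2\le U(\emptyset)\le\E G^\circ_l+\frac5\eta\E h(I^\circ_l).
\]
For each arm, the pulls in $I^\circ_l$ form an initial segment of weight at most $1/8$. So \eqref{eq:segment} gives $h(I^\circ_l)\le\kappa s(I_l)$. At most $8s(I_l)$ arms become simulated, and each is pulled at most $L$ times. Hence $G^\circ_l\le G_l+8Ls(I_l)$.

By Lemma \ref{lemma:confidence}, the episodes in which $\mathcal E_l$ fails cost at most $1$ in total expectation. Summing over $l$ and using $L\le1/\eta$, we conclude that
\[
R(T;\ts)\le1+8\eta NL^2m+\frac{(5\kappa+8)KS}\eta=\bigO\big(L\sqrt{KNm\Lambda}\big)=\bigO\big(\sqrt{KNLT\Lambda}\big).\qedhere
\]
\end{proof}

\end{document}
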